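# Relative noise in the gradient of a constrained problem: what is gained by leaving the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a smooth strongly convex function with condition number $\kappa$ over a convex set in $\mathbb R^n$, using only gradients with relative error $\alpha$. This noise does not vanish at a constrained solution. Measured against the gap between the constrained and the unconstrained minimum, the error of an accelerated projected method is $O(\alpha^2\kappa)$. We show that queries outside the feasible set remove the dependence on $\kappa$, and we determine their cost. For a budget of $N$ queries put $\nu=\alpha(1+n/\ln N)$. If $\nu$ is small and $N$ exceeds a fixed polynomial, the best possible error is of order $\min\{\alpha^2\kappa,\nu\}$. If $\nu$ and $\alpha^2\kappa$ are large, it is at least of order $(\alpha^2\kappa)^{1-O(1/\nu)}$. For polynomial budgets the critical noise level is thus $1/n$, up to a logarithm. For quadratic objectives it is $1/\sqrt n$.

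## 1. Introduction

The problem studied here is
$$
\min_{x\in Q} f(x), \tag{1}
$$
where $Q\subset\mathbb R^n$ is a known nonempty closed convex set. The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth in the Euclidean norm, and $\kappa=L/\mu$. It is accessible only through a Borel map $\tilde\nabla f$ with relative noise in the sense of Polyak [14]:
$$
\|\tilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|,\qquad x\in\mathbb R^n. \tag{2}
$$

Vasin, Gasnikov, Dvurechensky and Spokoiny [19] analyze the Similar Triangles Method (STM) on a general set $Q$ under absolute noise. Under (2) they take $Q=\mathbb R^n$, and they expect the analysis to extend to composite problems [19, Remark 7.1]. The unconstrained theory has since been sharpened [11, 20]. The best upper bound known to us is $O((\sqrt\kappa+\alpha^2\kappa)\ln(1/\varepsilon))$ oracle calls [17, 21], and lower bounds appear in [18]. Constraints are treated in [10] under a coordinate-wise version of (2).

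An active constraint changes the problem. Let $x^*,f^*$ be the solution and the optimal value of (1), and let $x^\circ,f^\circ$ be their unconstrained counterparts. Put
$$
\Gamma=f^*-f^\circ,
$$
and assume $\Gamma>0$. The norm $\|\nabla f(x^*)\|$ can be as large as $\sqrt{2L\Gamma}$. Near $x^*$, condition (2) therefore acts as absolute noise of size $\delta=\alpha\sqrt{2L\Gamma}$. The usual limiting accuracy $\delta^2/\mu$ becomes $2\alpha^2\kappa\Gamma$, which says little when $\kappa$ is large.

Far from $Q$, near $x^\circ$, the same oracle is very accurate. **Can one solve (1) more accurately by querying points outside $Q$, and how many queries does this take?**

We say that $\hat x\in Q$ has *error at most $\eta$* if $f(\hat x)-f^*\le\eta\Gamma$. A method is given $L,\mu,\alpha,Q$ and a point $x_{start}$ with $f(x_{start})\le f^*$. Finding such a point is an unconstrained problem (Remark 7.1). Let $E_N=E_N(n,\alpha,\kappa)$ be the infimum of all $\eta$ for which some randomized method, making at most $N$ oracle calls, has error at most $\eta$ with probability at least $2/3$ on every instance.

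In this paper we show that the answer is governed by
$$
\nu=\alpha\Bigl(1+\frac n{\ln N}\Bigr).
$$
For $N$ above a fixed polynomial in $n,\kappa,1/\alpha$, Theorem 5.7 gives
$$
E_N\asymp\min\{\alpha^2\kappa,\ \nu\}\quad\text{for small }\nu,
$$
$$
(\alpha^2\kappa)^{1-O(1/\nu)}\lesssim E_N\lesssim\alpha^2\kappa\quad\text{for large }\nu\text{ and }\alpha^2\kappa\ge1.
$$
In particular, error $O(\alpha)$ is attainable for every condition number. This is impossible with queries in $Q$ alone, however many are made. An error $\eta$ with $\alpha\ll\eta\ll\min\{1,\alpha^2\kappa\}$ costs $\exp(\Theta(n\alpha/\eta))$ calls, up to a polynomial factor.

We also show that quadratics are not the hard instances. For them the transition occurs at $\ln N\asymp n\alpha^2$ instead of $\ln N\asymp n\alpha$.

The closest earlier results concern noisy function *values*. Belloni et al. [4] reach accuracy $\varepsilon$ in polynomial time when the value noise is $\varepsilon/n$. Lower bounds for value oracles are proved in [13, 15, 16]. They do not apply to (2), which reveals a whole vector and becomes exact at $x^\circ$. We know of no earlier bounds for (1)–(2) that describe the trade-off between accuracy, dimension and the number of calls.

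## 2. Ideas behind the proofs

### 2.1. Upper bounds

Run gradient descent from $x$ towards $x^\circ$ with a small step $h$, ignoring the constraint. Each step lowers $f$ by $h\|\tilde\nabla f\|^2$, up to a factor $1+O(\alpha)$. These decrements are positive, so their relative errors do not accumulate. Their sum gives $f(x)-f^\circ$ up to a factor $1+O(\alpha)$, whatever $\kappa$ is. This is a discrete, multiplicative form of the principle that the gradient norm determines a convex function [6, 8].

It remains to minimize a convex function from values with multiplicative noise. As in [4] we use a random walk, whose running time is exponential in the noise. We bound its hitting time by contracting towards the minimizer, in the spirit of [22].

### 2.2. Lower bounds

As in [15, 16], we hide a random direction $u$. A set of $N$ queries typically has correlation at most $\varepsilon\asymp\sqrt{\ln N/n}$ with $u$. Flattening $\|x\|^2$ along $u$ changes the gradients at these points by a relative amount $\varepsilon$, but the values only by $\varepsilon^2$. A direct construction therefore needs $\alpha\gtrsim\varepsilon$.

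To get by with $\alpha\gtrsim\varepsilon^2$, we add one steep coordinate. The derivative in that coordinate behaves like a function value, and the noise proportional to it masks the other derivatives. The difficulty is to keep $u$ hidden at every level of the objective, down to its minimum. Lemma 5.4 does this.

## 3. Motivation for infeasible queries

In the inverse problems discussed in [19, Section 3.2], one minimizes $\|Aq-b\|^2$ and obtains the gradient from a forward and an adjoint numerical solve. Constraints such as nonnegativity or a norm bound express prior knowledge about $q$. The solvers work equally well when these constraints are violated, so the oracle is available outside $Q$. If the system $Aq=b$ is solvable, then $f^\circ=0$ and our error is the ordinary relative error in the objective.

## 4. Upper bounds

Throughout, $n\ge2$, $N\ge2$, $0<\alpha\le1/10$ and $\kappa\ge10$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

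### 4.1. Auxiliary facts

**Claim 4.1.** If $W\ge0$ is $M$-smooth on $\mathbb R^n$, then $\|\nabla W\|^2\le2MW$, and $\sqrt W$ is $\sqrt{M/2}$-Lipschitz.

*Proof.* The first statement follows from $0\le W(x-\nabla W(x)/M)\le W(x)-\|\nabla W(x)\|^2/(2M)$. Inserting it into the quadratic upper bound gives $W(y)\le(\sqrt{W(x)}+\sqrt{M/2}\,\|y-x\|)^2$. ∎

**Claim 4.2.** Let $x_0$ be the projection of $x_{start}$ onto $Q$. Then
$$
\|x_0-x_{start}\|^2\le\|x^*-x_{start}\|^2\le8\Gamma/\mu,\qquad f(x_0)-f^\circ\le9\kappa\Gamma .
$$

*Proof.* Both $x^*$ and $x_{start}$ lie within $\rho=\sqrt{2\Gamma/\mu}$ of $x^\circ$. Hence $\|x_0-x_{start}\|\le\|x^*-x_{start}\|\le2\rho$ and $\|x_0-x^\circ\|\le3\rho$. ∎

### 4.2. Similar Triangles Method

We begin with the baseline, a regularized STM with constant coefficients. The way the noise enters its analysis is familiar from [7, 9]. Put
$$
m=\max\{\mu,96\alpha^2L\}\le L,\qquad\lambda=m-\mu,\qquad\theta=\sqrt{m/(8L)}.
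$$

> **Algorithm 1.** Set $z_0=x_0$. For $k=1,\dots,N$ compute
>
> 1. $\tilde x_k=(1-\theta)x_{k-1}+\theta z_{k-1}$ and $g_k=\tilde\nabla f(\tilde x_k)+\lambda(\tilde x_k-x_{start})$;
> 2. $z_k=\arg\min_{v\in Q}\bigl\{\theta\langle g_k,v\rangle+\frac{\theta m}2\|v-\tilde x_k\|^2+\frac{(1-\theta)m}2\|v-z_{k-1}\|^2\bigr\}$;
> 3. $x_k=(1-\theta)x_{k-1}+\theta z_k$.

**Proposition 4.3.** Algorithm 1 queries only points of $Q$. If $N\ge6\min\{\sqrt\kappa,1/\alpha\}\ln(26/\alpha^2)$, then $x_N$ has error at most $481\alpha^2\kappa$.

*Proof.* The function $F=f+\frac\lambda2\|\cdot-x_{start}\|^2$ is $m$-strongly convex and $2L$-smooth. Let $x_F$ minimize it on $Q$, and put
$$
\Gamma_F=F(x_F)-f^\circ,\quad e_k=g_k-\nabla F(\tilde x_k),\quad\Phi_k=F(x_k)-F(x_F)+\tfrac m2\|z_k-x_F\|^2 .
$$
We have $x_k-\tilde x_k=\theta(z_k-z_{k-1})$ and $2L\theta^2\le(1-\theta)m$. Smoothness and convexity then give
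$$
F(x_k)\le(1-\theta)F(x_{k-1})+\theta\bigl(F(\tilde x_k)+\langle\nabla F(\tilde x_k),z_k-\tilde x_k\rangle\bigr)+\tfrac{(1-\theta)m}2\|z_k-z_{k-1}\|^2 .
$$
The objective in step 2 is larger at $x_F$ than at $z_k$ by at least $\frac m2\|z_k-x_F\|^2$. Combining this with the strong convexity of $F$, we get
$$
\Phi_k\le(1-\theta)\Phi_{k-1}+\theta\langle e_k,x_F-z_k\rangle\le(1-\theta)\Phi_{k-1}+\tfrac\theta4\Phi_k+\tfrac{2\theta}m\|e_k\|^2 .
$$
Since $\|z_{k-1}-x_{k-1}\|\le2\sqrt{\Phi_{k-1}/m}$, Claim 4.1 yields
$$
\|\nabla f(\tilde x_k)\|\le\|\nabla f(x_{k-1})\|+L\theta\|z_{k-1}-x_{k-1}\|\le\sqrt{2L(\Gamma_F+\Phi_{k-1})}+2\sqrt{L\Phi_{k-1}} .
$$
So $\|e_k\|^2\le6\alpha^2L(\Gamma_F+2\Phi_{k-1})$. With $\bar\Phi=24\alpha^2L\Gamma_F/m$ we obtain
$$
(1-\tfrac\theta4)\Phi_k\le(1-\tfrac{3\theta}4)\Phi_{k-1}+\tfrac\theta2\bar\Phi,\qquad\text{hence}\qquad\Phi_N\le\bar\Phi+e^{-\theta N/2}\Phi_0 .
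$$
By Claim 4.2, $F(x_F)\le f^*+4\lambda\Gamma/\mu$, so $\Gamma_F\le4m\Gamma/\mu$ and $\bar\Phi\le96\alpha^2\kappa\Gamma$. Also $\Phi_0\le2(F(x_0)-f^\circ)\le26\kappa\Gamma$. Finally,
$$
f(x_N)-f^*\le\Phi_N+4\lambda\Gamma/\mu\le(96+1+384)\,\alpha^2\kappa\Gamma .\qquad∎
$$

### 4.3. Function values from inexact gradients

Let $h=\alpha/L$ and $K=\lceil(\kappa/\alpha)\ln(2/\alpha)\rceil$. For $x\in\mathbb R^n$ define
$$
y_0=x,\qquad y_{j+1}=y_j-h\tilde\nabla f(y_j),\qquad V(x)=h\sum_{j=0}^{K-1}\|\tilde\nabla f(y_j)\|^2. \tag{3}
$$

**Lemma 4.4.** For all $x$, we have $e^{-3\alpha}(f(x)-f^\circ)\le V(x)\le e^{3\alpha}(f(x)-f^\circ)$.

*Proof.* Write $g=\tilde\nabla f(y_j)$ and $d_j=f(y_j)-f(y_{j+1})$. By (2), $\|g-\nabla f(y_j)\|\le\frac\alpha{1-\alpha}\|g\|$. Smoothness and convexity give
$$
\Bigl(1-\frac\alpha{1-\alpha}-\frac\alpha2\Bigr)h\|g\|^2\le d_j\le\frac{h\|g\|^2}{1-\alpha}.
$$
Both coefficients lie in $[e^{-2\alpha},e^{2\alpha}]$. Moreover $\|g\|^2\ge2\mu(1-\alpha)^2(f(y_j)-f^\circ)$, so $d_j\ge(\alpha/\kappa)(f(y_j)-f^\circ)$. Therefore $\sum_{j<K}d_j$ lies between $(1-\alpha/2)(f(x)-f^\circ)$ and $f(x)-f^\circ$. It remains to use $1-\alpha/2\ge e^{-\alpha}$. ∎

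### 4.4. An error that does not depend on the condition number

Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$.

**Lemma 4.5.** Let $W:\mathbb B\to(0,\infty)$ be convex, and let $\ln W$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. Let $\tilde W$ be Borel, with $|\ln\tilde W-\ln W|\le\sigma\le1$. For $\eta\in(0,1]$ put $p=8n/\eta$ and $s=1/(p\Lambda)$.

Start a walk at a uniform point of $\mathbb B$. From $x$, propose a uniform point $y$ of the ball of radius $s$ about $x$. Reject it if $y\notin\mathbb B$, and otherwise accept it with probability $\min\{1,(\tilde W(x)/\tilde W(y))^p\}$. Then, with probability at least $2/3$, the walk visits
$$
A=\{x\in\mathbb B:\ W(x)\le(1+\eta)\min_{\mathbb B}W\}
$$
within $T=\lceil4\cdot10^4(p\Lambda)^3e^{2p\sigma}\rceil$ steps.

*Proof.* Put $w=W^{-p}$ and $\tilde w=\tilde W^{-p}$, and let $k(x,y)$ be the proposal density. Let $x_W$ minimize $W$ on $\mathbb B$. Define $Sx=(1-t)x+tx_W$ with $t=s/(4n)$.

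*Contraction.* For $x\notin A$, convexity gives $W(Sx)\le(1-t\eta/2)W(x)$, so $w(x)\le e^{-4nt}w(Sx)$. The Jacobian of $S$ is $(1-t)^n\ge e^{-2nt}$. Thus, for every Borel $\psi\ge0$,
$$
\int_{\mathbb B\setminus A}\psi(Sx)w(x)\,dx\le e^{-s/2}\int_{\mathbb B}\psi w\,dx. \tag{4}
$$

*Overlap.* Let $s'=s(1-\frac1{2n})$. Since $\|x-Sx\|\le s/(2n)$, the ball of radius $s'$ about $x$ lies in the proposal balls of both $x$ and $Sx$. It has at least half of their volume.

At least a quarter of this smaller ball lies in $\mathbb B$. To see this, write $x=\|x\|e$ with $\|e\|=1$. If $\|v\|\le s'$ and $\langle e,v\rangle\le-s'^2/2$, then $v$ and $e+v$ lie in $\mathbb B$, and hence so does $x+v$. The slab $-s'^2/2<\langle e,v\rangle\le0$ has relative volume at most $ns'/4\le1/4$, because the volumes of unit balls satisfy $\omega_n\ge2\omega_{n-1}/n$. Therefore
$$
\int_{\mathbb B}\min\{k(x,y),k(Sx,y)\}\,dy\ge1/8. \tag{5}
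$$

*Spectral bound.* Let $\varphi\in L^2(\mathbb B)$ vanish on $A$. Put
$$
j(x)=\int_{\mathbb B}(\varphi(x)-\varphi(y))^2k(x,y)\,dy,\qquad J=\int_{\mathbb B}jw\,dx .
$$
By (5), $(\varphi(x)-\varphi(Sx))^2\le16(j(x)+j(Sx))$. The triangle inequality in $L^2(\mathbb B\setminus A,w)$ and two applications of (4) give
$$
\|\varphi\|_w\le\sqrt{32J}+e^{-s/4}\|\varphi\|_w,\qquad\text{so}\qquad J\ge\frac{s^2}{2048}\|\varphi\|_w^2 .
$$
The transition operator $P$ is self-adjoint in $L^2(\tilde w)$. If $\|x-y\|\le s$, then $\min\{\tilde w(x),\tilde w(y)\}\ge e^{-p\sigma-1}w(x)$. Hence
$$
\langle\varphi,(I-P)\varphi\rangle_{\tilde w}=\frac12\iint_{\mathbb B\times\mathbb B}(\varphi(x)-\varphi(y))^2k(x,y)\min\{\tilde w(x),\tilde w(y)\}\,dx\,dy\ge\gamma\|\varphi\|_{\tilde w}^2,
$$
where $\gamma=s^2e^{-2p\sigma}/12000$.

The operator $1_{\mathbb B\setminus A}P1_{\mathbb B\setminus A}$ is self-adjoint and preserves positivity, so its norm is at most $1-\gamma$. By the Cauchy–Schwarz inequality, the walk avoids $A$ for $T$ steps with probability at most
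$$
(\sup\tilde w/\inf\tilde w)^{1/2}(1-\gamma)^T\le e^{p(\sigma+\Lambda)-\gamma T}\le e^{-p\Lambda}<1/3.\qquad∎
$$

Let $d_Q$ denote the distance to $Q$. For $\eta\in[\alpha,1]$ put
$$
W=f-f^\circ+\frac L{2\eta}d_Q^2,\qquad\tilde W=V+\frac L{2\eta}d_Q^2 .
$$

> **Algorithm 2.**
>
> 1. Compute $r=(2e^{3\alpha}V(x_0)/\mu)^{1/2}$ and identify $x_0+r\mathbb B$ with $\mathbb B$.
> 2. Run the walk of Lemma 4.5 for $\tilde W$, with $\sigma=3\alpha$ and $\Lambda=17\kappa/\sqrt\eta$.
> 3. Take the visited point with the smallest $\tilde W$ and return its projection $\hat x$ onto $Q$.

**Theorem 4.6.** For $\alpha\le\eta\le1$, Algorithm 2 has error at most $40\eta$ with probability at least $2/3$. It makes at most $Cn^3\kappa^4\alpha^{-6}\exp(48n\alpha/\eta)$ oracle calls.

*Proof.* By Claim 4.1, the projection $x_Q$ of any point $x$ satisfies
$$
f(x_Q)-f^\circ\le\Bigl(\sqrt{f(x)-f^\circ}+\sqrt{L/2}\,d_Q(x)\Bigr)^2\le(1+\eta)W(x). \tag{6}
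$$
Hence $\Gamma/2\le\min W\le W(x^*)=\Gamma$. The function $W$ is $(2L/\eta)$-smooth, so Claim 4.1 gives $\|\nabla\ln W\|^2\le8L/(\eta\Gamma)$.

By Lemma 4.4 and Claim 4.2, $2W(x_0)/\mu\le r^2\le36\kappa\Gamma/\mu$. The first inequality and strong convexity put the minimizer of $W$ in $x_0+r\mathbb B$. The second shows that $\ln W$ is $\Lambda$-Lipschitz after rescaling. Also $|\ln\tilde W-\ln W|\le3\alpha$, so Lemma 4.5 applies.

If the walk visits $A$, the point chosen in step 3 has $W\le e^{6\alpha}(1+\eta)\Gamma$. By (6), the error is then at most $e^{6\alpha}(1+\eta)^2-1\le3\eta+36\alpha$. The number of calls is at most $K(T+2)$, and $2p\sigma=48n\alpha/\eta$. ∎

## 5. Lower bounds

We write $x=(y,b)$ with $y\in\mathbb R^{n-1}$ and $b\in\mathbb R$. In every example $x_{start}=x^\circ$. Scaling $f$ does not affect the error, so we may choose $\mu$ freely. We repeatedly use the implication
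$$
\|g-\nabla f(x)\|\le\tfrac\alpha2\|g\|\quad\Longrightarrow\quad\|g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|. \tag{7}
$$

### 5.1. Two indistinguishable objectives

In the next two proofs, two functions $f_\pm$ give the same oracle answers. The output lies in one of the half-spaces $\{y_1\ge0\}$, $\{y_1\le0\}$ with probability at least $1/2$. So it suffices to show that each half-space is bad for one of the two functions.

**Proposition 5.1.** A method that queries only points of $Q$ cannot guarantee an error below $\frac1{10}\min\{\alpha^2\kappa,\alpha\sqrt\kappa\}$, whatever the number of calls.

*Proof.* Let $\psi(t)=\int_0^t\min\{\tau_+,1\}\,d\tau$, $\mu=2/(\kappa-1)$ and $d=\min\{\alpha/\mu,\mu^{-1/2}\}$. Take
$$
f_\pm(x)=\psi(b\mp\alpha y_1)+\tfrac\mu2\|x\|^2,\qquad Q=\{(te_1,1+\alpha d):|t|\le d\}.
$$
On $Q$ we have $\nabla f_\pm(x)=e_n\mp\alpha e_1+\mu x$, which has norm at least $1$. So the answer $e_n+\mu x$ is admissible for both functions. The value of $f_\pm$ at $t=\pm d$ is at most $2$, so $\Gamma\le2$. Where $\pm t\le0$, the function exceeds that value by at least $\alpha d-\mu d^2/2\ge\alpha d/2$. The error there is at least $\alpha d/4$. ∎

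**Proposition 5.2.** For every $N$, we have $E_N\ge c\min\{\alpha^2\kappa,\alpha\}$.

*Proof.* Fix a smooth function $\chi$ supported in $[-2,2]\times[\frac12,2]$, with $\chi(t,1)=t$ for $|t|\le1$. Choose an absolute constant $a\in(0,1]$ such that the gradient and the Hessian of $a\chi$ have norm at most $1/16$. Put $d=\min\{\alpha\kappa,\sqrt{\alpha\kappa}\}$ and
$$
f_0(x)=\|y\|^2+\tfrac\kappa4b^2,\qquad f_\pm=f_0\pm ad^2\chi(y_1/d,b),\qquad Q=\{b=1\}.
$$
The Hessian form of the perturbation is at most $(v_1^2+d^2v_n^2)/16$ in absolute value. So $f_\pm$ is $1$-strongly convex and $\kappa$-smooth, with minimizer $0$. The gradient of the perturbation has norm at most $(d+d^2)/16\le\alpha\kappa/8$, while $\|\nabla f_0\|\ge\kappa/4$ on its support. By (7), $\nabla f_0$ is an admissible oracle for both functions on all of $\mathbb R^n$.

On $Q$, for $|y_1|\le d$, we have $f_\pm=\kappa/4+\|y\|^2\pm ady_1$. Thus $f_\pm^*=\kappa/4-a^2d^2/4$. By convexity, $f_\pm\ge\kappa/4$ at all points of $Q$ with $\pm y_1\ge0$. The error there is at least $a^2d^2/\kappa$. ∎

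### 5.2. A family with a hidden direction

Fix $\varepsilon\in(0,1)$. For a unit vector $u\in\mathbb R^{n-1}$, call $(y,b)$ *typical* if $|\langle u,y\rangle|\le\varepsilon\|y\|$.

**Claim 5.3.** Let $f_u$ be instances with common $L$, $\mu$, $Q$ and $x^\circ$. Suppose that a continuous field $g_0$, independent of $u$, satisfies (2) for $f_u$ at all typical points. Suppose also that all typical points of $Q$ have error at least $\eta$ for $f_u$. If $\varepsilon^2\ge16\ln N/n$, then $E_N\ge\eta$.

*Proof.* Let the oracle return $g_0$ at typical points and $\nabla f_u$ elsewhere. Draw $u$ uniformly. By the spherical cap bound [1, Lemma 2.2], a fixed point is atypical with probability at most $2e^{-(n-1)\varepsilon^2/2}\le2N^{-4}$.

Run the method with the oracle $g_0$. Its queries and its output are independent of $u$. They are all typical with probability at least $1-2(N+1)N^{-4}\ge1/2$. In that event the run on $f_u$ is identical. So for some $u$ the error is at least $\eta$ with probability at least $1/2$. ∎

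Now fix parameters $p\ge1$, $Y\ge1$ and $0<\beta\le1/4$. Set
$$
\varepsilon^2=\frac\beta{60p},\quad B=8Y,\quad D=\frac{60B}\beta,\quad Q=\{b=0\},\quad x^\circ=(0,B),\quad x_u=(Du,0).
$$
For $b>0$ write $\xi=y/(\varepsilon D)$ and define
$$
h(y,b)=\tfrac12\|\xi\|^2+\ln(Y/b),\qquad G=e^{ph},\qquad G_0=\max\{1,G\}.
$$
Put $G_0=+\infty$ for $b\le0$. Then $G_0$ is closed and convex. We lower it at the hidden feasible point $x_u$:
$$
G_u=\sup\{\ell:\ \ell\text{ affine},\ \ell\le G_0,\ \ell(x_u)\le3p\}.
$$
Finally we pass to Moreau envelopes. For $i\in\{0,u\}$ let
$$
F_i(x)=\min_w\bigl\{Y^{-p}(G_i(w)-1)+\tfrac12\|x-w\|^2\bigr\}.
$$
We use the following standard facts [3, Chapter 6]. The function $F_i$ is convex and $1$-smooth. The minimizer $w=\operatorname{prox}_i(x)$ is a nonexpansive function of $x$ and is characterized by $x-w\in Y^{-p}\partial G_i(w)$. Moreover $\nabla F_i(x)=x-w$.

**Lemma 5.4.**

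(a) $F_0$ and $F_u$ are nonnegative and vanish at $x^\circ$. Also $F_u(x_u)\le3pY^{-p}$ and $\partial_bF_0\le0$.

(b) At every typical $x=(y,b)$, we have $\|\nabla F_u(x)-\nabla F_0(x)\|\le\beta\|\nabla F_0(x)\|$. If $p=1$, the left side is also at most $2\beta(B-b)_+$.

(c) At every typical $x\in Q$, we have $F_u(x)\ge1/4$.

*Proof.* Part (a) holds because $1\le G_u\le G_0$, $G_0(x^\circ)=1$, $G_u(x_u)\le3p$, and $G_0$ is nonincreasing in $b$.

*Step 1: subgradients of $G_0$ and $G_u$.* Let $w=(\varepsilon D\xi,b_w)$ be typical with $b_w>0$, and let $q_0\in\partial G_0(w)$. We find $q_u\in\partial G_u(w)$ with $\|q_u-q_0\|\le\beta\|q_0\|$.

We have $q_0=t\nabla G(w)$ for some $t\in[0,1]$, with $t=1$ if $G(w)>1$. Define
$$
a(w)=\langle\nabla h(w),x_u-w\rangle=1-\|\xi\|^2+\langle u,\xi\rangle/\varepsilon .
$$
Since $w$ is typical, $a(w)\le1-\|\xi\|^2+\|\xi\|\le5/4$. So the affine function supporting $G_0$ at $w$ with slope $q_0$ has value at most $\frac{9p}4G_0(w)$ at $x_u$. If its value at $x_u$ is at most $3p$, then it also supports $G_u$ at $w$, and we take $q_u=q_0$.

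In the remaining case $G(w)>4/3$, $q_0=\nabla G(w)$, and
$$
\mathcal T(w):=G(w)(1+pa(w))>3p .
$$
Here $\mathcal T(w)$ is the value at $x_u$ of the tangent to $G$ at $w$. It follows that $a(w)>-1$, and hence $\|\xi\|<2$. Since $h(w)>0$, we also get $b_w<e^2Y<B$.

Move away from $x_u$ along $w_\tau=w+\tau(w-x_u)$. This point has coordinates $\xi_\tau=\xi+\tau(\xi-u/\varepsilon)$ and $(1+\tau)b_w$. At $\tau=5\varepsilon^2$,
$$
a(w_\tau)\le1+2(1+\tau)-\tau/\varepsilon^2\le-1,
$$
so $\mathcal T(w_\tau)\le0$. By continuity we may fix $\tau\in(0,5\varepsilon^2)$ with $\mathcal T(w_\tau)=3p$.

For this $\tau$ we have $\|\xi_\tau-\xi\|\le6\varepsilon$ and $|\langle\xi,\xi_\tau-\xi\rangle|=\tau|1-a(w)|\le10\varepsilon^2$. Therefore
$$
|h(w_\tau)-h(w)|\le(10+18+5)\varepsilon^2=33\varepsilon^2 .
$$
As $p\varepsilon^2\le1/240$, the ratio $\varrho=G(w_\tau)/G(w)$ satisfies $|\varrho-1|\le36p\varepsilon^2\le0.15$. In particular $G(w_\tau)>1$.

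The tangent $\ell$ to $G$ at $w_\tau$ has $\ell(x_u)=3p$, so $\ell\le G_u$. Equality holds at $x_u$ and at $w_\tau$. By convexity it holds at $w$, which lies between them. Hence $q_u:=\nabla G(w_\tau)\in\partial G_u(w)$.

Using $1/D=p\varepsilon^2/B\le p\varepsilon^2/b_w$ and $\|\nabla h(w)\|\ge1/b_w$, we get
$$
\|\nabla h(w_\tau)-\nabla h(w)\|\le\frac6D+\frac\tau{b_w}\le11p\varepsilon^2\|\nabla h(w)\| .
$$
Since $\nabla G=pG\nabla h$, it follows that
$$
\|q_u-q_0\|\le\bigl(|\varrho-1|+11\varrho p\varepsilon^2\bigr)\|q_0\|\le60p\varepsilon^2\|q_0\|=\beta\|q_0\| .
$$

*Step 2: proof of (b).* Let $x$ be typical and $w=\operatorname{prox}_0(x)$. Then $x=w+Y^{-p}q_0$ with $q_0\in\partial G_0(w)$. The $y$-part of $q_0$ is a nonnegative multiple of the $y$-part of $w$, so $w$ is typical too. With $q_u$ from Step 1 we have $w=\operatorname{prox}_u(w+Y^{-p}q_u)$. Nonexpansiveness gives
$$
\|\nabla F_u(x)-\nabla F_0(x)\|=\|w-\operatorname{prox}_u(x)\|\le Y^{-p}\|q_u-q_0\|\le\beta\|\nabla F_0(x)\| .
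$$
Suppose that $p=1$ and $q_u\ne q_0$. Then $b_w<B$ and $\|\nabla_yh(w)\|\le2/(\varepsilon D)=2\varepsilon/B\le1/b_w$. Hence
$$
\|\nabla F_0(x)\|\le2|\partial_bF_0(x)|=2(b_w-b)\le2(B-b),
$$
which gives the second bound.

*Step 3: proof of (c).* Let $b=0$ and $w=\operatorname{prox}_0(x)$. If $G(w)\le1$, then $b_w\ge Y\ge1$. Otherwise the last coordinate of $x=w+Y^{-p}\nabla G(w)$ gives $b_w^{p+2}=pe^{p\|\xi\|^2/2}\ge1$. In both cases $\|\nabla F_0(x)\|\ge b_w\ge1$. By (b) and Claim 4.1, $F_u(x)\ge\frac12(1-\beta)^2\ge\frac14$. ∎

### 5.3. The best error with $N$ oracle calls

**Proposition 5.5.** $E_N\ge c\min\{\alpha^2\kappa,\nu,1\}$.

*Proof.* Let
$$
\eta=\min\Bigl\{1,\ c_1\alpha^2\kappa,\ \frac{n\alpha}{3840\ln N}\Bigr\},
$$
where $c_1\le1$ is a small absolute constant. By Proposition 5.2, it suffices to prove $E_N\ge c\eta$, and we may assume $\eta\ge\alpha$.

Apply Lemma 5.4 with $p=1$, $Y=48$ and $\beta=\alpha/(4\eta)$. Then $\varepsilon^2\ge16\ln N/n$. With $\mu=2/(\kappa-1)$ put
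$$
f_i(x)=\eta F_i(x)+\tfrac12(b-B)^2+\tfrac\mu2\|x-x^\circ\|^2,\qquad i\in\{0,u\}.
$$
These functions are $\mu$-strongly convex and $\kappa\mu$-smooth, with minimum $0$ at $x^\circ$. By (a), $\|\nabla f_0(x)\|\ge(B-b)_+$. By (b) and (7), the field $g_0=\nabla f_0$ is admissible for $f_u$ at typical points.

Since $D=240B\eta/\alpha$ and $B=384$, a small enough $c_1$ ensures $\mu D^2/2\le\eta/16$. For typical $x\in Q$, parts (a) and (c) give
$$
f_u(x)-f_u(x_u)\ge\frac\eta4-\frac\eta{16}-\frac{\mu D^2}2\ge\frac\eta8 .
$$
Also $\Gamma\le f_u(x_u)\le B^2$. Claim 5.3 yields $E_N\ge\eta/(8B^2)$. ∎

**Proposition 5.6.** If $\alpha^2\kappa\ge1$ and $p:=n\alpha/(1920\ln N)\ge1$, then $E_N\ge c(\alpha^2\kappa)^{p/(p+2)}$.

*Proof.* Apply Lemma 5.4 with this $p$, with $\beta=\alpha/2$ and with $Y=(p\alpha^2\kappa)^{1/(p+2)}$. Then $\varepsilon^2=16\ln N/n$ and $D=960Y/\alpha$. With $\mu=1/(\kappa-1)$ put
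$$
f_i(x)=F_i(x)+\tfrac\mu2\|x-x^\circ\|^2 .
$$
Since $\langle\nabla F_0(x),x-x^\circ\rangle\ge0$, we have $\|\nabla f_0\|\ge\|\nabla F_0\|$. By (b) and (7), $\nabla f_0$ is admissible for $f_u$ at typical points.

Typical feasible points have $f_u\ge1/4$. On the other hand, using $p^{2/(p+2)}\le2$,
$$
\Gamma=f_u^*\le f_u(x_u)\le3pY^{-p}+\mu D^2\le\frac{CY^2}{\alpha^2\kappa}\le2C(\alpha^2\kappa)^{-p/(p+2)} .
$$
Claim 5.3 gives $1+E_N\ge c(\alpha^2\kappa)^{p/(p+2)}$. Here $E_N$ is bounded below by an absolute constant, by Proposition 5.5, so the term $1$ can be absorbed. ∎

**Theorem 5.7 (Main Theorem).** Let $n\ge2$, $N\ge2$, $0<\alpha\le1/10$, $\kappa\ge10$ and $\nu=\alpha(1+n/\ln N)$. There are absolute constants $c,C>0$ such that the following holds whenever $N\ge(n\kappa/\alpha)^C$.

1. If $\nu\le c$, then
$$
c\min\{\alpha^2\kappa,\nu\}\le E_N\le C\min\{\alpha^2\kappa,\nu\}.
$$
2. If $\nu\ge C$ and $\alpha^2\kappa\ge1$, then
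$$
c(\alpha^2\kappa)^{1-C/\nu}\le E_N\le C\alpha^2\kappa .
$$

The lower bounds do not need the assumption $N\ge(n\kappa/\alpha)^C$.

*Proof.* Proposition 4.3 gives $E_N\le C\alpha^2\kappa$. If $\nu\le1/96$, apply Theorem 4.6 with $\eta=96\nu$. Then $\exp(48n\alpha/\eta)\le\sqrt N$, and the polynomial factor is also at most $\sqrt N$. So $E_N\le3840\nu$.

The lower bound in part 1 is Proposition 5.5. For part 2, let $\nu\ge4000$. The parameter in Proposition 5.6 then satisfies $p\ge\nu/2000$, so $p/(p+2)\ge1-4000/\nu$. ∎

## 6. Extension to quadratic objectives

Let $E_N^{\rm quad}$ be defined like $E_N$, but for objectives $f(x)=f^\circ+\frac12\|x-x^\circ\|_H^2$ with unknown $H$, where $\|v\|_H^2=\langle Hv,v\rangle$. The oracle may still be nonlinear. The transition is now governed by $\alpha\nu=\alpha^2(1+n/\ln N)$.

**Theorem 6.1.** If $\ln N\le n\alpha^2/256$, then $E_N^{\rm quad}\ge\alpha^2\kappa/48$. If $\alpha\nu\le c$ and $N\ge(n\ln(\kappa/\alpha))^C$, then a deterministic method has error at most $C\alpha\nu$ on all quadratic instances.

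*Proof. Lower bound.* Take $\varepsilon=\alpha/4$, $\mu=1/(\kappa-1)$, $x^\circ=0$, $f^\circ=0$ and $Q=\{b=1\}$. Let
$$
v=(\sqrt{1-\varepsilon^2}\,u,\varepsilon),\qquad H=(1+\mu)I-vv^{\top}.
$$
At typical points $|\langle v,x\rangle|\le2\varepsilon\|x\|$, so $g_0(x)=(1+\mu)x$ is admissible by (7). For typical $x\in Q$,
$$
f(x)\ge\frac{(1+\mu)(1-4\varepsilon^2)}2,\qquad\text{while}\qquad\Gamma=\frac1{2(H^{-1})_{nn}}=\frac{1+\mu}{2(1+\varepsilon^2(\kappa-1))}.
$$
The error is at least $\varepsilon^2((\kappa-1)(1-4\varepsilon^2)-4)\ge\varepsilon^2\kappa/3$. The argument of Claim 5.3 gives the bound.

*Products with $H$.* For $v\ne0$, the vector $t^{-1}\tilde\nabla f(x_{start}+tv)$ is within $\alpha\|Hv\|+2\|\nabla f(x_{start})\|/t$ of $Hv$. One call bounds $\|\nabla f(x_{start})\|$, and $\|Hv\|\ge\mu\|v\|$. So a computable $t$ makes this distance at most $2\alpha\|Hv\|$.

*Estimating a matrix.* Let $k=\min\{n,\lfloor\frac14\ln N\rfloor\}$ and $\delta=8\alpha\sqrt{\lceil n/k\rceil}$. Then $\delta^2\le512\alpha\nu$, so we may assume $\delta\le1/100$.

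Given an invertible $U$, we estimate $M=HU$ as follows. Split the coordinates into $\lceil n/k\rceil$ blocks of size at most $k$. In each block, measure $Mv$ on a $\frac12$-net of the unit sphere with at most $5^k\le\sqrt N$ points. Fit a linear map that minimizes the largest discrepancy. It differs from the true block by at most $4\alpha\|M\|$ on the net, and hence by at most $8\alpha\|M\|$ in operator norm. Joining the blocks gives $\hat M$ with $\|\hat M-M\|\le\delta\|M\|$.

*Preconditioning.* Start from $U=I/L$, so that $\|M\|\le2$ and $\|M^{-1}\|\le\kappa$. Let $S$ be the matrix $(\hat M^\top\hat M)^{1/2}$ with its eigenvalues below $\frac12$ raised to $\frac12$. Replace $U$ by $US^{-1}$. Then $\|MS^{-1}\|\le1+4\delta\le2$, and
$$
\|Sv\|\le\|\hat Mv\|+\tfrac12\|v\|\le\|Mv\|+\tfrac34\|v\|,\qquad\text{so}\qquad\|SM^{-1}\|\le1+\tfrac34\|M^{-1}\| .
$$
After $O(\ln\kappa)$ rounds we have $\|M^{-1}\|\le5$. One more estimate gives $\hat H=\hat MU^{-1}$ with
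$$
\|(\hat H-H)v\|\le\vartheta\|Hv\|\quad\text{for all }v,\qquad\vartheta=10\delta\le1/10 .
$$
The matrix square root is operator monotone [5, Chapter V]. Hence $P=(\hat H^\top\hat H)^{1/2}$ satisfies $(1-\vartheta)H\preceq P\preceq(1+\vartheta)H$.

*The output.* The step $x\mapsto x-\hat H^{-1}\tilde\nabla f(x)$ multiplies $\|\nabla f(x)\|$ by at most $\alpha+(1+\alpha)\vartheta/(1-\vartheta)\le1/4$. After $O(\ln(\kappa/\alpha))$ such steps from $x_{start}$ we have a point $\bar x$ with $f(\bar x)-f^\circ\le\vartheta^2\Gamma$. Return $\hat x=\arg\min_{x\in Q}\|x-\bar x\|_P$.

Feasibility of $\hat x$ gives $\|\bar x-x^\circ\|_H\le\vartheta\|\hat x-x^\circ\|_H$. Its optimality gives $\langle P(\hat x-\bar x),\hat x-x^*\rangle\le0$. Therefore
$$
\begin{aligned}
f(\hat x)-f^*&=\langle H(\hat x-x^\circ),\hat x-x^*\rangle-\tfrac12\|\hat x-x^*\|_H^2\\
&\le\tfrac12\|(H-P)(\hat x-x^\circ)+P(\bar x-x^\circ)\|_{H^{-1}}^2\le9\vartheta^2\bigl(f(\hat x)-f^\circ\bigr).
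\end{aligned}
$$
The error is thus at most $10\vartheta^2\le C\alpha\nu$. The number of calls is $O(n\sqrt N\ln(\kappa/\alpha))$, which is at most $N$. ∎

## 7. Conclusions and remarks

**Remark 7.1 (the starting point).** The iteration (3) converges linearly to $x^\circ\notin Q$ from any point. So it reaches a point $x$ with $\|\tilde\nabla f(x)\|\le(1-\alpha)\mu d/2$, where $d=d_Q(x)$, and this test can be checked online. It implies $\|x-x^\circ\|\le d/2$, hence $d_Q(x^\circ)\ge d/2$ and
$$
f(x)-f^\circ\le\mu d^2/8\le\Gamma .
$$
Thus $x$ can serve as $x_{start}$.

**Remark 7.2 (composite problems).** A constraint is a particular composite term. If the noise is relative to the gradient of the smooth part, Proposition 5.2 shows that convergence to the exact solution, as in [19, Theorem 5.1], cannot extend to composite problems.

**Remark 7.3 (when STM is optimal).** Algorithm 1 has the best possible error, up to a constant, in each of the following cases:

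- when $\alpha^2\kappa\le\min\{\nu,1\}$, by Proposition 5.5;
- when $\alpha^2\kappa\ge1$ and $\nu\ge C\ln(e\alpha^2\kappa)$, by Theorem 5.7;
- among methods that query only in $Q$, when $\alpha^2\kappa\le1$, by Proposition 5.1.

**Remark 7.4 (quadratic and general objectives).** Take $\alpha=n^{-3/4}$ and $\kappa=n^3$. Polynomially many calls solve every quadratic instance with error $O(n^{-1/2})$. On general instances, every method with polynomially many calls has worst-case error at least $cn^{3/2}$ for large $n$, which is the order attained by Algorithm 1.

**Remark 7.5 (limitations).** Algorithm 2 is meant to identify the exponent $n\alpha/\eta$, and its polynomial factor is far from practical. Like the walks in [2, 4], it needs the oracle to be a fixed map, as in (2). We do not treat noise that reacts to the history of the walk. Theorem 5.7 locates the transition in $\nu$ only up to a constant factor. For $C\le\nu\ll\ln(\alpha^2\kappa)$, its bounds differ by the factor $(\alpha^2\kappa)^{O(1/\nu)}$, and we do not know the exact exponent there.
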